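# A Two-Thirds Law for Uncertainty Sets in Endogenous Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust decision-maker who learns from logged data can hedge against every model whose task-based loss is within $\epsilon$ of the best fit. We ask how small $\epsilon$ can be if this set must contain the true model, however the logged decisions were chosen. With $d$ parameters, $N$ observations and noise level $\sigma$, Cristian et al. (2025) give a size of order $d\log N/N$, and mixture or chaining arguments give the leading term $\sigma^2d\log N/N$. These bounds do not use the fact that features are exogenous. We show that when each decision is picked from $K$ alternatives, the optimal leading term is
$$\frac{\sigma^2d}{N}\min\Big\{\frac23\log(KN),\ \log N\Big\}.$$
The upper bound holds for every feature distribution and every logging algorithm. It covers smooth models as well as ReLU networks with piecewise-linear costs. A matching lower bound holds for a fixed polynomial model with i.i.d. features. For linear classes the same law holds with $d-1$ in place of $d$, which sharpens the self-normalized inequality used in linear contextual bandits.

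## 1. Introduction

Historical data reflect the decisions that produced them. A retailer, for example, sees the features of a customer, picks a price using what earlier sales have revealed, and observes demand at that price only. Many demand models fit such data about equally well, and they can recommend very different prices.

Cristian, Harsha, Perakis and Quanz (2025) address this by optimizing against the worst model in an uncertainty set $\mathcal U_\epsilon$. The set consists of all models whose task-based loss is within $\epsilon$ of the minimum. Their main guarantee (Theorem 2) places the ideal model in this set with probability $1-\delta$ when
$$\epsilon=\frac8N\log\frac{|\mathcal N_\gamma|}{\delta}+3M\gamma+\Delta.\tag{1}$$
Here costs lie in $[0,1]$, $\mathcal N_\gamma$ is a $\gamma$-covering of the parameter set, $M$ is a Lipschitz constant, and $\Delta$ is the error of the ideal model. Any excess in $\epsilon$ makes the robust decision more conservative, so we look for the smallest valid size.

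The discretization term $3M\gamma$ determines how fine the covering must be. Chaining replaces it by a term of order $M^2\gamma^2$, which is best possible if the logging algorithm may query arbitrary points. Our main result replaces it by $KM^2\gamma^3$.

### 1.1. Exogenous Features and Finite Menus

The retailer chooses the price but not the customer, and the price usually comes from a short list. The following heuristic explains why this matters.

A wrong model can outscore the true one only if the data are collected where the two nearly agree. Consider the features at which they differ by at most $\gamma$. For a typical wrong model these have probability of order $\gamma$, so $N$ rounds with $K$ decisions offer about $KN\gamma$ usable observations. Separating models at distance $\gamma$ takes about $\gamma^{-2}$ observations. The finest relevant scale is therefore $(KN)^{-1/3}$ rather than $N^{-1/2}$.

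This count fails at individual models, because the feature distribution may concentrate where a model agrees with the truth. Our proof uses convexity to show that such concentration cannot occur at too many models at once. No margin or density condition is needed.

### 1.2. Contributions

Throughout, we write
$$\lambda_N=\min\{\tfrac23\log(KN),\ \log N\}.$$

1. We prove a finite-sample coverage guarantee with discretization term $M^2\gamma^2\min\{1,K\gamma\}$ (Theorem 1). For a well-specified class it gives $N\epsilon=\sigma^2d\lambda_N+O(\log\log N)$. With costs in $[0,1]$ and fixed $K$, the coefficient of $d\log N/N$ is $1/6$. It is $8$ in (1) and $1/4$ with mixtures or ordinary chaining.
2. For linear classes we obtain $\sigma^2(d-1)\lambda_N$, with no misspecification term (Theorem 2). Both guarantees extend to continuous decisions under randomized logging (Corollary 2).
3. We prove matching lower bounds for every $K\ge2$, including $K$ that grows with $N$ (Theorem 3). For the common specification with a separate $p$-dimensional linear model for each decision, the exact coefficient of $\sigma^2\log N/N$ is $\frac23(K-1)(p-1)$, in place of $Kp$ (Corollary 3).
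4. We show that Lipschitz continuity alone cannot give the improvement, even for i.i.d. data (Proposition 2).

### 1.3. Related Work

Least-squares confidence sets for adaptive data with a discretization term linear in $\gamma$ appear in Russo and Van Roy (2013). For linear models, the method of mixtures gives the log-determinant bound of Abbasi-Yadkori et al. (2011), whose worst-case leading term is $\sigma^2d\log N$. Whitehouse et al. (2023) give bounds in terms of the condition number of the design. Lee et al. (2024), Clerico et al. (2025) and Kirschner et al. (2025) construct likelihood-based sets for broader model classes. All of these allow arbitrary predictable covariates. By Theorem 3 with $K\ge\sqrt N$, no deterministic size valid in that generality has a leading coefficient below $d$, or $d-1$ for linear classes. Our upper bounds go below these values.

Lattimore (2023) shows in continuous time that the log-determinant bound cannot be improved in general. Chen et al. (2026) give discrete-time lower bounds by choosing each covariate to cancel a cross term. Our lower bound builds on this idea of sampling where the current estimate is uninformative. The idea is also related to probabilistic bisection (Horstein 1963) and to uninformative prices (Harrison et al. 2012). In our setting the algorithm has to wait for a suitable feature to arrive.

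Finite exogenous action sets are known to help in linear bandits (Auer 2002, Chu et al. 2011). Those methods organize the data collection so as to restore independence, which is not possible once the data are logged. Chen et al. (2026) and Chen and Yu (2026) study smoothed covariates, with bounds stated up to constant factors. To our knowledge the two-thirds law is new.

The covering in our proof adapts the construction of Dudley (1974) and Bronshtein and Ivanov (1975) for approximating convex bodies, written through the map of Minty (1962). Chaining against a negative quadratic term is standard; see Rakhlin and Sridharan (2014).

## 2. Endogenous robust end-to-end learning

A decision $v$ taken at features $x$ produces an outcome $z\sim Z|v,x$ and a cost $c(v,z)$. Write $a=(x,v)$, and let $m(a)=\mathbb E[c(v,z)\mid x,v]$ be the expected cost. A model $f_\theta$ predicts the cost
$$g_\theta(a)=c(v,f_\theta(x,v)).$$
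The parameter ranges over a compact convex subset $\Theta$ of the unit ball of $\mathbb R^d$. We use $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Data generation).** The features $x_1,\dots,x_N$ are drawn first, from any joint distribution. In round $n$, a logging algorithm picks $v_n$ from a menu $\mathcal V(x_n)$ of at most $K\le\infty$ decisions. It may use the features, the past observations and its own randomness. Then $z_n$ is drawn afresh from $Z|v_n,x_n$. Given everything before this draw, the noise $\eta_n=c(v_n,z_n)-m(a_n)$ satisfies $\mathbb E e^{t\eta_n}\le e^{\sigma^2t^2/2}$ for all real $t$.

This includes the data model of Cristian et al. (2025), in which features are i.i.d. and decisions depend on the past. Costs in $[0,1]$ give $\sigma=1/2$.

For functions of $a$, and for the noise, write $\langle\varphi,\psi\rangle_N=N^{-1}\sum_n\varphi(a_n)\psi(a_n)$, with norm $\|\cdot\|_N$.

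**Definition 1 (Task-loss and uncertainty set).** Let
$$\mathcal E(f_\theta)=\frac1N\sum_{n=1}^N\big(g_\theta(a_n)-c(v_n,z_n)\big)^2,\qquad \mathcal U_\epsilon=\Big\{f_\theta:\mathcal E(f_\theta)\le\min_{\theta'\in\Theta}\mathcal E(f_{\theta'})+\epsilon\Big\}.$$

The class is *well specified* if $g_{\theta^*}=m$ for some $\theta^*\in\Theta$, and we then write $f^*=f_{\theta^*}$. When $f^*\in\mathcal U_\epsilon$, the robust value $\min_v\max_{f\in\mathcal U_\epsilon}c(v,f(x,v))$ bounds the true expected cost of the robust decision at every $x$. A smaller valid $\epsilon$ can only tighten this bound.

In general, we call $\|g_\theta-m\|_N^2$ the *error* of $f_\theta$, and we call its minimizers *best in class*. Cristian et al. define their target through an expected error without fixing the law of the decision, and their proof uses $g_{\theta^*}=m$. In that case their target is our $f^*$.

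**Assumption 2 (Regularity).** There is $M>0$ such that, for every $a$:

- (a) the map $\theta\mapsto g_\theta(a)$ is $M$-Lipschitz;
- (b) there is an $M$-Lipschitz *control function* $u_a$ on $\Theta$ for which both $u_a(\theta)+g_\theta(a)$ and $u_a(\theta)-g_\theta(a)$ are convex in $\theta$.

Part (a) is the Lipschitz condition behind (1), stated for predicted costs. Part (b) holds with $u_a(\theta)=M|\theta|^2/2$ if the gradient in $\theta$ is $M$-Lipschitz. It also survives the usual nonsmooth operations, by a uniform version of the composition theorem of Hartman (1959).

**Proposition 1.** *Suppose $g_\theta(a)$ is computed from the coordinates of $\theta$ and finitely many bounded functions of $a$ by a fixed finite composition of maxima and everywhere defined $C^2$ functions. Then Assumption 2 holds for some finite $M$.*

This covers linear models and ReLU or sigmoid networks of any depth with bounded inputs. They may be combined with the pricing, assortment or electricity cost functions of Cristian et al. (2025).

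## 3. Smaller uncertainty sets

All proofs are in the appendix.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $\gamma,\alpha\in(0,1]$, $\delta\in(0,1)$ and $\Delta\ge0$, and set*
$$\rho=\frac{2\sigma^2(1+7\alpha)^2}{N}\Big(d\log\frac5{\alpha\gamma}+\log\frac4\delta\Big),\qquad \omega=M^2\gamma^2\min\{1,K\gamma\}.$$
*Each of the following holds with probability at least $1-\delta$.*

- *(a) If the class is well specified, then $f^*\in\mathcal U_{\rho+\omega}$.*
- *(b) Every model with error at most $\Delta$ lies in $\mathcal U_\epsilon$ for $\epsilon=(\sqrt\rho+\sqrt{\Delta+\omega})^2$.*
- *(c) If $\Delta+\omega\ge\rho$, every best-in-class model with error at most $\Delta$ lies in $\mathcal U_\epsilon$ for $\epsilon=4\sqrt{\rho(\Delta+\omega)}$.*

*Without Assumption 2(b), the same statements hold with $\omega=M^2\gamma^2$.*

For the unit ball, $d\log(1/\gamma)\le\log|\mathcal N_\gamma|$. Thus $\rho$ corresponds to the first term of (1), and $\omega$ to the second. Part (c) lets the size tend to zero at a fixed level of misspecification. The form $\sqrt{\rho\Delta}$ is familiar from oracle inequalities; the new feature of the theorem is the cubic term.

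The scale $\gamma_N=e^{-\lambda_N/2}=\max\{(KN)^{-1/3},N^{-1/2}\}$ satisfies
$$\gamma_N^2\min\{1,K\gamma_N\}=1/N.\tag{2}$$
Substituting $\gamma=\gamma_N$ and $\alpha=1/\log N$ gives the following size.

**Corollary 1.** *Under Assumptions 1 and 2, for a well-specified class and $N\ge3$, we have $f^*\in\mathcal U_\epsilon$ with probability at least $1-\delta$ when*
$$N\epsilon=\sigma^2\Big(1+\frac7{\log N}\Big)^2\Big(d\lambda_N+2d\log(5\log N)+2\log\frac4\delta\Big)+M^2.$$
*For fixed $d,M,\sigma,\delta$, this is $\sigma^2d\lambda_N+O(\log\log N)$, uniformly in $K$.*

### 3.1. Linear Classes

Suppose $g_\theta(a)=g_0(a)+\theta^\top\phi(a)$ with $|\phi(a)|\le1$, as in pricing with linear demand. Let
$$S=\sum_{n=1}^N\eta_n\phi(a_n),\qquad V=\sum_{n=1}^N\phi(a_n)\phi(a_n)^\top.$$

**Theorem 2.** *Suppose Assumption 1 holds and $d\ge2$. Fix $\alpha\in(0,1]$ and let $J=\lceil\alpha^{-1}\log((d+2)N)\rceil$. With probability at least $1-\delta$,*
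$$S^\top(I+V)^{-1}S\le B_N:=\sigma^2(1+15\alpha)^2\Big[(d-1)\Big(\lambda_N+\log\frac{25d}{\alpha^2}\Big)+2\log\frac{4dJ}\delta\Big].$$
*On this event every best-in-class model lies in $\mathcal U_{(B_N+4)/N}$, whatever its error. For $\alpha=1/\log N$ and fixed $d,\sigma,\delta$, we have $B_N=\sigma^2(d-1)\lambda_N+O(\log\log N)$.*

Abbasi-Yadkori et al. (2011) bound the same quantity by $\sigma^2(\log\det(I+V)+2\log(1/\delta))$. Theorem 2 does not follow from a better bound on the determinant. Indeed, $\log\det(I+V)\sim d\log N$ already for nondegenerate i.i.d. data.

### 3.2. Continuous Decisions

Randomization in the logging algorithm has the same effect as a finite menu. The proof uses the coupling of Haghtalab et al. (2021).

**Corollary 2.** *Let the decision set be arbitrary. Suppose that, given the features and the past, $v_n$ has density at most $\Gamma$ with respect to a fixed probability kernel $\nu(\cdot\mid x_n)$, which need not be known. Then Theorems 1 and 2 hold with $K=\lceil\Gamma\log(N/\delta)\rceil$ and probability at least $1-2\delta$.*

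## 4. Optimality

**Offer problems.** In each round, the features are a list of $K-1$ items, where $2\le K<\infty$. All items are i.i.d. with a continuous positive density on an open set $\mathcal X\subseteq\mathbb R^p$. The decision is to offer one item or to make no offer. Offering the item $\xi$ has predicted cost $G(\theta,\xi)$, where $G$ is $C^2$. All models predict the same cost for making no offer.

**Definition 2 (Crossings).** The class has *$k$ independent crossings* at $\theta^*$ if there are an interior point $\theta^\circ$ of $\Theta$ and items $\xi^1,\dots,\xi^k$ with two properties:

- The function $G(\theta^\circ,\cdot)-G(\theta^*,\cdot)$ vanishes at each $\xi^i$ and has nonzero gradient there.
- The vectors $\nabla_\theta G(\theta^\circ,\xi^i)$ are linearly independent.

**Theorem 3.** *Fix $G$ and the item distribution, and suppose there are $k\ge1$ independent crossings at $\theta^*$. Let $\theta^*$ be the true parameter, and let the noise be $\pm\sigma$ with equal probabilities. For every sequence of menu sizes $K=K_N\ge2$, there are logging algorithms under which*
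$$\mathbb P\Big(N\big(\mathcal E(f^*)-\min_\theta\mathcal E(f_\theta)\big)\ge\sigma^2k\,(\lambda_N-13\log\log N)\Big)\to1.$$
*These algorithms use only the past observations and the current features.*

Given a class and a feature distribution, let $\epsilon_N^\star$ be the smallest deterministic size that is always valid. That is, $\mathbb P(f^*\in\mathcal U_{\epsilon_N^\star})\ge1-\delta$ for every well-specified outcome distribution and every logging algorithm satisfying Assumption 1.

**Corollary 3.** *Fix $\delta\in(0,1)$ and let $\Theta$ be the unit ball. The following hold up to an additive $O(\log\log N)$.*

- *(a) For the offer problem with items uniform on $(0,3d+2)$ and*
$$G(\theta,\xi)=\tfrac12+c_0\,\theta_1\prod_{i=1}^d(\xi-3i-\theta_i),\qquad c_0>0,$$
*we have $N\epsilon_N^\star=\sigma^2d\lambda_N$.*
- *(b) Take any offer problem satisfying Assumption 2, with $d\ge2$ and $\mathcal X$ connected. Suppose the coordinates of $\phi=\nabla_\theta G(\theta^*,\cdot)$ are analytic and linearly independent for some interior $\theta^*$. Then $\sigma^2(d-1)\lambda_N\le N\epsilon_N^\star\le\sigma^2d\lambda_N$. If $G$ is affine in $\theta$ and $|\phi|\le1$, the lower value is exact.*
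- *(c) Fix $K,p\ge2$. Let $g_\theta(x,v)=\frac12+x^\top\theta^{(v)}$, with a separate $\theta^{(v)}\in\mathbb R^p$ for each $v\in\{1,\dots,K\}$. Let the features be i.i.d. with a continuous positive density on the open unit ball. Then $N\epsilon_N^\star=\frac23\sigma^2(K-1)(p-1)\log N$.*

The lower bounds in (a) and (c) use a constant true mean of $1/2$. For $\sigma=1/2$, the costs in these examples therefore lie in $\{0,1\}$.

**Decisions that ignore the current features.** Read literally, the data assumption of Cristian et al. (2025) lets $v_n$ depend on the past only. Our upper bounds apply under either reading, but Theorem 3 uses $x_n$. The next result shows that, for fixed $K$, the coefficient in Corollary 1 is optimal under the literal reading too, provided the class may depend on $N$. It also shows that Assumption 2(b) cannot simply be dropped.

**Proposition 2.** *Fix $d$ and $\sigma$, and let $K=1$. There are sequences of well-specified problems with i.i.d. data for which, with probability tending to one,*
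$$N\big(\mathcal E(f^*)-\min_\theta\mathcal E(f_\theta)\big)\ge(b-o(1))\,\sigma^2d\log N,$$
*in each of the following cases:*

- *(a) Assumption 2 holds with $M=2$, and $b=2/3$;*
- *(b) Assumption 2(a) holds with $M=1$, and $b=1$.*

## 5. Conclusion

With exogenous features and a fixed menu of decisions, the leading term in the size of the uncertainty set falls by exactly one third. The gain decreases as the menu grows and disappears at $K\approx\sqrt N$. Only the value of $\epsilon$ changes, so the robust optimization algorithms of Cristian et al. (2025) apply as they are.

Our results determine the leading term for fixed dimension. We have not optimized the lower-order terms, and at moderate $N$ an earlier bound may be smaller. The correct coefficient of $\log\log N$ remains open.

## Appendix. Proofs

**Proof of Proposition 1.** We show by induction that every intermediate quantity is bounded and Lipschitz, and has a Lipschitz control function, with constants independent of $a$. The inputs have control function zero.

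Consider $F(g^1,\dots,g^r)$, where $g^i$ has control function $u^i$. On a box containing the range of the arguments, write $F=F_1-F_2$ with $F_1,F_2$ convex and $\Lambda$-Lipschitz. For a maximum take $F_2=0$. For a $C^2$ function take $F_2$ to be a large multiple of $|\cdot|^2$.

Each $F_j$ is a supremum of affine functions with slopes in $[-\Lambda,\Lambda]^r$, and $\Lambda u^i+bg^i$ is convex whenever $|b|\le\Lambda$. Hence $A_j=F_j(g^1,\dots,g^r)+\Lambda\sum_iu^i$ is convex and Lipschitz. The output $A_1-A_2$ has control function $A_1+A_2$. $\blacksquare$

For the upper bounds we condition on the features, so that all menus are deterministic. Put
$$h_\theta=g_\theta-m,\qquad W_\theta^2=\|h_\theta\|_N^2+\omega.$$
The next two lemmas apply to any family $h_\theta$ with the properties in Assumption 2. The first is the key step.

**Lemma 1.** *There is a map $T:\Theta\to\{w\in\mathbb R^d:|w|\le2\}$, not depending on the decisions or outcomes, with the following property. For every sequence of decisions from the menus, and all $\theta,\theta',\theta''$ with $|T\theta'-T\theta|\le\gamma$ and $|T\theta''-T\theta|\le\gamma$,*
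$$\|h_{\theta'}-h_{\theta''}\|_N\le\frac{|T\theta'-T\theta''|}{\gamma}\,W_\theta.\tag{3}$$

*Proof.* If $\omega=M^2\gamma^2$, the identity map works by Assumption 2(a). So suppose $\omega=KM^2\gamma^3$.

Let $y=2M\gamma$, and let $\chi$ clip a real number to $[-y,y]$. For $|b|\le y$, the function
$$F_{a,b}(\theta)=b\,h_\theta(a)+y\,u_a(\theta)$$
is convex and $2My$-Lipschitz on $\Theta$. It therefore has a subgradient of norm at most $2My$ at every point. Let $q_a(\theta)$ be such a subgradient at $\theta$, for the choice $b=\chi(h_\theta(a))$. Adding the subgradient inequalities at $\theta'$ and $\theta''$ cancels $u_a$ and gives
$$\big(q_a(\theta')-q_a(\theta'')\big)^\top(\theta'-\theta'')\ge D_a,$$
where
$$D_a=\big(\chi(h_{\theta'}(a))-\chi(h_{\theta''}(a))\big)\big(h_{\theta'}(a)-h_{\theta''}(a)\big)\ge0.$$

Sum over all available decisions, whether taken or not, and define
$$q(\theta)=\frac1{2MyKN}\sum_{n=1}^N\sum_{v\in\mathcal V(x_n)}q_{(x_n,v)}(\theta),\qquad T\theta=\theta+q(\theta).$$
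Then $|q|\le1$, so $|T\theta|\le2$. Write $r=|T\theta'-T\theta''|$. The inner product of $\theta'-\theta''$ and $q(\theta')-q(\theta'')$ is nonnegative. It is also at most $r^2/4$, since these two vectors add up to $T\theta'-T\theta''$. Hence
$$|\theta'-\theta''|\le r,\qquad \frac1N\sum_{n=1}^N\sum_{v\in\mathcal V(x_n)}D_{(x_n,v)}\le KM^2\gamma\,r^2.\tag{4}$$
These inequalities hold for any pair of parameters. In particular, $\theta'$ and $\theta''$ are within $\gamma$ of $\theta$.

Now split the rounds into two groups. If $|h_\theta(a_n)|\le M\gamma$, neither $h_{\theta'}(a_n)$ nor $h_{\theta''}(a_n)$ is clipped, so their squared difference equals $D_{a_n}$. By (4), these rounds contribute at most $KM^2\gamma r^2=\omega r^2/\gamma^2$ to $\|h_{\theta'}-h_{\theta''}\|_N^2$. In every other round, the squared difference is at most $M^2r^2\le h_\theta(a_n)^2r^2/\gamma^2$. Adding the two contributions proves (3). $\blacksquare$

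**Lemma 2.** *Fix $s>0$. With probability at least $1-\delta/2$,*
$$2\langle\eta,h_\theta\rangle_N\le\sqrt\rho\,\big(s+W_\theta^2/s\big)\quad\text{for all }\theta\in\Theta.\tag{5}$$
*The same statement holds with $-\eta$ in place of $\eta$.*

*Proof.* For a fixed function $\varphi$ and $b>0$, Assumption 1 gives
$$\mathbb E\exp\big(bN\langle\eta,\varphi\rangle_N-\tfrac12b^2\sigma^2N\|\varphi\|_N^2\big)\le1.$$
Fix $t,\ell>0$ and choose $b=\sqrt{2\ell/N}/(\sigma t)$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$2\langle\eta,\varphi\rangle_N\le\sqrt{2\sigma^2\ell/N}\,\big(t+\|\varphi\|_N^2/t\big).\tag{6}$$

For $j\ge0$, let $\mathcal C_j\subseteq\Theta$ be a maximal set whose images under $T$ are pairwise more than $\alpha\gamma2^{-j}$ apart. Comparing volumes gives $|\mathcal C_j|\le(5\cdot2^j/(\alpha\gamma))^d$. Set
$$\ell_0=d\log\frac5{\alpha\gamma}+\log\frac4\delta,\quad\beta_0=1+\alpha,\qquad \ell_j=(2+j)\ell_0,\quad\beta_j=3\alpha2^{-j}\quad(j\ge1).$$

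Apply (6) at level $j$ with $\ell=\ell_j$ and $t=\beta_js$. At level $0$, use the functions $h_{\theta'}$ with $\theta'\in\mathcal C_0$. At level $j\ge1$, use the functions $h_{\theta'}-h_{\theta''}$ with $\theta'\in\mathcal C_j$ and $\theta''\in\mathcal C_{j-1}$. Since $e^{-\ell_0}\le5^{-d}/4$, the total failure probability is at most
$$\frac\delta4+\sum_{j\ge1}\Big(\frac\delta4\Big)^24^{jd}e^{-j\ell_0}\le\frac\delta2.$$

Given $\theta$, pick $\theta_j\in\mathcal C_j$ with $|T\theta_j-T\theta|\le\alpha\gamma2^{-j}$. Lemma 1 gives
$$\|h_{\theta_0}\|_N\le\beta_0W_\theta,\qquad\|h_{\theta_j}-h_{\theta_{j-1}}\|_N\le\beta_jW_\theta,\qquad\|h_{\theta_j}-h_\theta\|_N\to0.$$
Summing (6) along this chain yields
$$2\langle\eta,h_\theta\rangle_N\le\sqrt{2\sigma^2\ell_0/N}\,\Big(1+\alpha+3\alpha\sum_{j\ge1}2^{-j}\sqrt{2+j}\Big)\big(s+W_\theta^2/s\big).$$
The series is at most $2$ by Jensen's inequality, which proves (5). The noise condition is symmetric in $\eta$, so the same proof applies to $-\eta$. $\blacksquare$

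**Proof of Theorem 1.** For any $\theta^*,\theta\in\Theta$,
$$\mathcal E(f_{\theta^*})-\mathcal E(f_\theta)=\big[2\langle\eta,h_\theta\rangle_N-W_\theta^2+W_{\theta^*}^2\big]-2\langle\eta,h_{\theta^*}\rangle_N.\tag{7}$$
By Lemma 2 with $s=\sqrt\rho$, the bracket is at most $\rho+W_{\theta^*}^2$. If $h_{\theta^*}=0$, this proves (a).

Let $D=\Delta+\omega$. A model with error at most $\Delta$ has $W_{\theta^*}^2\le D$. Lemma 2 for $-\eta$ with $s=\sqrt D$ bounds the last term of (7) by $2\sqrt{\rho D}$, for all such models at once. The total is at most $\rho+D+2\sqrt{\rho D}$, which proves (b).

For (c), bound the bracket using $s=\sqrt D$ instead. Since $D\ge\rho$ and $W_\theta\ge W_{\theta^*}$, the bracket is at most
$$\sqrt{\rho D}-\big(1-\sqrt{\rho/D}\big)W_\theta^2+W_{\theta^*}^2\le\sqrt{\rho D}+\sqrt{\rho/D}\,W_{\theta^*}^2\le2\sqrt{\rho D}.$$
Each part uses Lemma 2 at most twice. Assumption 2(b) was needed only for the cubic case of Lemma 1. $\blacksquare$

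**Proof of Theorem 2.** Every nonzero vector is a positive multiple of one of the form
$$w=\pm e_i+\sqrt d\,\vartheta,\qquad\vartheta\perp e_i,\quad|\vartheta|\le1,$$
where $e_i$ is a coordinate vector. Such vectors satisfy $1\le|w|^2\le d+1$.

For each of the $2d$ choices of sign and index, the family $h_\vartheta=w^\top\phi$ has $d-1$ parameters. It satisfies Assumption 2 with $M=\sqrt d$ and control function zero. Take $\gamma=\gamma_N/\sqrt d$, so that $\omega\le1/N$ by (2). Then (5) remains true with $W_\theta^2$ replaced by
$$W^2=\|w^\top\phi\|_N^2+1/N\in[1/N,\ d+2].$$

Apply Lemma 2 to each family and each $s_j=(1+\alpha)^jN^{-1/2}$, $1\le j\le J$, with $\delta/(dJ)$ in place of $\delta$. All these inequalities hold together with probability at least $1-\delta$. Since $\log(1+\alpha)\ge\alpha/2$, some $s_j$ lies in $[W,(1+\alpha)W]$. Therefore
$$w^\top S\le(1+\alpha)\sqrt{N\rho}\,\sqrt{w^\top Vw+1}\le(1+\alpha)\sqrt{N\rho}\,\sqrt{w^\top(I+V)w}.$$
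The outer inequality is homogeneous, so it holds for all $w\in\mathbb R^d$. Taking $w=(I+V)^{-1}S$ gives $S^\top(I+V)^{-1}S\le(1+\alpha)^2N\rho\le B_N$.

Now let $\theta^*$ be best in class. Convexity of $\Theta$ gives $\|h_\theta\|_N^2-\|h_{\theta^*}\|_N^2\ge\|h_\theta-h_{\theta^*}\|_N^2$. With $w=\theta-\theta^*$, it follows that
$$N\big(\mathcal E(f_{\theta^*})-\mathcal E(f_\theta)\big)\le2w^\top S-w^\top Vw\le S^\top(I+V)^{-1}S+4.\tag{8}$$
This proves the coverage claim. $\blacksquare$

**Proof of Corollary 2.** Along with each $x_n$, draw $K$ independent candidates from $\nu(\cdot\mid x_n)$ and treat them as part of the features. In round $n$, examine the candidates in order. Accept each with probability equal to the logging density at that candidate divided by $\Gamma$. Take the first accepted candidate, or the first candidate if none is accepted.

This process satisfies Assumption 1 with menus of size at most $K$. Averaged over the candidates, an accepted decision has the original logging distribution. The two data sets can therefore be coupled to agree except with probability $N(1-1/\Gamma)^K\le\delta$. The conclusions of both theorems depend only on the logged data, so they transfer. $\blacksquare$

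**Proof of Theorem 3.** Below, $C$ and $\kappa$ are positive constants that do not depend on $N$ or $K$ and may change from line to line. We take $N$ large and put $\zeta=(\log N)^{-2}$.

*Step 1: a prior over wrong models.* Let $B$ be the ball of radius $\zeta$ about the origin in the span of the vectors $\nabla_\theta G(\theta^\circ,\xi^i)$. Let $\pi$ be uniform on $B$. For $t\in B$, define
$$r_t(\xi)=\big(G(\theta^\circ+t,\xi)-G(\theta^*,\xi)\big)/\sigma,$$
and put $r_t=0$ for making no offer.

Around each $\xi^i$, choose a small closed cylinder $U_i\subset\mathcal X$ whose axis follows $\nabla_\xi r_0(\xi^i)$. The cylinders can be chosen independently of $N$ so that:

1. for all $t\in B$, $r_t$ is negative on one end face of $U_i$ and positive on the other;
2. $r_t(\xi)$ is $C$-Lipschitz in $(t,\xi)$ on $B\times U_i$;
3. $\sum_i(r_t(\xi_i)-r_{t'}(\xi_i))^2\ge\kappa|t-t'|^2$ for all $t,t'\in B$ and all choices of $\xi_i\in U_i$.

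The third property holds because the Jacobian of $t\mapsto(r_t(\xi_i))_{i\le k}$ is uniformly close to a fixed invertible matrix on the convex set $B$.

*Step 2: the logging algorithm.* Write $\varepsilon_n=\eta_n/\sigma\in\{\pm1\}$. The algorithm is designed for the given $\theta^*$, so it can compute past values of $\varepsilon_n$. Define
$$L_n(t)=\prod_{j\le n}\big(1+\varepsilon_jr_t(a_j)\big),\qquad\bar L_n=\int L_n\,d\pi,\qquad d\pi_n=\frac{L_n}{\bar L_n}\,d\pi.$$
Let $\mu_n(a)$ and $s_n(a)^2$ be the mean and second moment of $r_t(a)$ under $\pi_{n-1}$.

Call an item *admissible* in round $n$ if it lies in $\bigcup_iU_i$ and $|\mu_n|\le\zeta s_n$. The algorithm offers the admissible item with the largest $s_n$, and makes no offer if there is none.

For an admissible item, $(1-\zeta^2)s_n^2\le s_n^2-\mu_n^2\le C\zeta^2$ by property 2. Using property 2 again,
$$\sup_{t\in B}|r_t(a_n)|\le C\zeta\le\tfrac12.\tag{9}$$
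In particular, every $L_n$ is positive.

Introduce an auxiliary law $\mathbb Q$. Draw $t\sim\pi$, generate the items and decisions as above, and let $\varepsilon_n=\pm1$ with probabilities $(1\pm r_t(a_n))/2$. Given $t$, the data have density $L_N(t)$ with respect to the true law $\mathbb P$. Their marginal density is $\bar L_N$, and $\pi_n$ is the posterior of $t$.

*Step 3: the two laws of the data are close.* Let
$$A=\sum_n\mathbb E_{\mathbb Q}\,r_t(a_n)^2=\sum_n\mathbb E_{\mathbb Q}\,s_n(a_n)^2.$$
The relative entropy of a sign with mean $r$ from a fair sign lies between $r^2/2$ and $r^2$. By the chain rule and admissibility,
$$\mathbb E_{\mathbb Q}\log L_N(t)\ge A/2,\qquad\mathbb E_{\mathbb Q}\log\bar L_N\le\sum_n\mathbb E_{\mathbb Q}\,\mu_n(a_n)^2\le\zeta^2A.$$

By (9) and property 2, $\log L_N$ is $CN$-Lipschitz on $B$. Integrating over the points of $B$ within $1/N$ of $t$ gives $\bar L_N\ge\kappa N^{-k}L_N(t)$. Hence $A/2\le\zeta^2A+C\log N$, and so
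$$A\le C\log N,\qquad\mathbb E_{\mathbb Q}\log\bar L_N\to0.\tag{10}$$
By Pinsker's inequality, the total variation distance between the laws of the data under $\mathbb P$ and $\mathbb Q$ tends to zero.

*Step 4: the posterior concentrates.* Let $\bar t_n$ be the mean of $\pi_{n-1}$, and let $\tau_n^2=\int|t-\bar t_n|^2\,d\pi_{n-1}$. Apply property 3 to two independent draws from $\pi_{n-1}$. This gives
$$\sum_i\inf_{\xi\in U_i}\operatorname{Var}_{\pi_{n-1}}r_t(\xi)\ge\kappa\tau_n^2.$$
So for some $i$, we have $s_n\ge\kappa\tau_n$ throughout $U_i$.

The function $\mu_n$ is $C$-Lipschitz on $U_i$, and it changes sign along every segment of $U_i$ joining the end faces parallel to the axis. On each such segment, the items within $\kappa\zeta\tau_n$ of a zero are admissible. The item density is bounded below on $U_i$. A fresh item is therefore admissible and in $U_i$ with probability at least $\kappa\zeta\tau_n$. At least one of the $K-1$ items has this property with probability at least $\kappa\min\{1,K\zeta\tau_n\}$.

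Put $\psi(\tau)=\tau^2\min\{1,K\tau\}$. We have shown that $A\ge\kappa\zeta\sum_n\mathbb E_{\mathbb Q}\psi(\tau_n)$. By (10), some deterministic round $n_0$ satisfies
$$\mathbb E_{\mathbb Q}\psi(\tau_{n_0})\le C\log^3N/N.$$
By (2), $\psi(\gamma_N\log^2N)\ge\log^4N/N$. Markov's inequality gives $\tau_{n_0}\le\gamma_N\log^2N$ with $\mathbb Q$-probability tending to one. Chebyshev's inequality for the posterior then gives $\mathbb Q(t\in B')\to1$, where
$$B'=\{t:|t-\bar t_{n_0}|\le\gamma_N\log^3N\}.$$

*Step 5: a wrong model fits better.* The set $B'$ is determined by the data, and $\pi(B')\le(\gamma_N\log^5N)^k$. Let $\Lambda=(\gamma_N\log^6N)^{-k}$. Then
$$\mathbb Q\big(t\in B',\ L_N(t)\le\Lambda\big)=\mathbb E_{\mathbb P}\int_{B'}L_N\mathbf 1\{L_N\le\Lambda\}\,d\pi\le(\log N)^{-k}.$$
Hence $2\log L_N(t)\ge k(\lambda_N-12\log\log N)$ with $\mathbb Q$-probability tending to one.

Using $\log(1+x)\le x-x^2/2+|x|^3/3$, we obtain
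$$\frac N{\sigma^2}\big(\mathcal E(f^*)-\mathcal E(f_{\theta^\circ+t})\big)=\sum_n\big(2\varepsilon_nr_t(a_n)-r_t(a_n)^2\big)\ge2\log L_N(t)-\sum_n|r_t(a_n)|^3.$$
By (9) and (10), the last sum has $\mathbb Q$-expectation at most $C\zeta\log N\to0$. So the event in the theorem has $\mathbb Q$-probability tending to one. It depends only on the data, and Step 3 transfers the conclusion to $\mathbb P$. $\blacksquare$

**Proof of Corollary 3.** The upper bounds in (a) and (b) follow from Proposition 1, Corollary 1 and Theorem 2. For the lower bounds we count crossings and apply Theorem 3.

(a) Take $\theta^*=0$, $\theta^\circ=(\frac12,0,\dots,0)$ and $\xi^i=3i+\theta_i^\circ$. These points are simple zeros of $G(\theta^\circ,\cdot)-\frac12$. The vector $\nabla_\theta G(\theta^\circ,\xi^i)$ is a nonzero multiple of $e_i$. So there are $d$ independent crossings.

(b) For a tuple $(\xi^1,\dots,\xi^{d-1})$, define $w$ and $F$ by
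$$F(\xi)=\det\big(\phi(\xi^1),\dots,\phi(\xi^{d-1}),\phi(\xi)\big)=w^\top\phi(\xi).$$
We claim that for each $i$, the vector $\nabla F(\xi^i)$ is not identically zero as a function of the tuple. Fix the other $d-2$ points so that their images under $\phi$ are independent. Let $\phi_1,\phi_2$ be the coordinates of $\phi$ in the plane orthogonal to these images. Then $\nabla F(\xi^i)$ is a nonzero multiple of $(\phi_1\nabla\phi_2-\phi_2\nabla\phi_1)(\xi^i)$. If this vanished everywhere, $\phi_2/\phi_1$ would be constant on some open set. By analyticity, $\phi_1$ and $\phi_2$ would then be linearly dependent, a contradiction.

Nonzero analytic functions on the connected set $\mathcal X^{d-1}$ vanish only on null sets. So some tuple has $\nabla F(\xi^i)\ne0$ for all $i$. For this tuple $F(\xi^i)=0$, and the vectors $\phi(\xi^i)$ are independent because $F\not\equiv0$.

As $r\to0$, the function $(G(\theta^*+rw,\cdot)-G(\theta^*,\cdot))/r$ converges to $F$ locally in $C^1$. The nondegenerate zeros persist, and so does the independence of the gradients. Thus $\theta^\circ=\theta^*+rw$ gives $d-1$ independent crossings for small $r>0$.

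(c) For the lower bound, take $\theta^*=0$ and restrict to the subclass with $\theta^{(1)}=0$. In each round, the algorithm draws $j$ uniformly from $\{2,\dots,K\}$ and chooses between decisions $1$ and $j$. This is an offer problem with menu size two, whose items $(x,j)$ range over $K-1$ disjoint copies of the ball. Choose $\theta^\circ$ with all remaining blocks nonzero. Each copy then has $p-1$ independent crossings on the hyperplane orthogonal to its block, so $k=(K-1)(p-1)$.

For the upper bound, let $S_v$ and $V_v$ be the blocks of $S$ and $V$ for decision $v$. By (8), it suffices to bound $\sum_vS_v^\top(I+V_v)^{-1}S_v$. Apply Theorem 2 to each block. With probability at least $1-\delta/3$, every term is at most $\frac23\sigma^2(p-1)\log N+O(\log\log N)$.

It remains to show that one term is bounded. Choose $b>0$ such that $\mathbb P(|w^\top x|\le b)\le1/(4K)$ for all unit vectors $w$. Slabs form a VC class. So, with probability tending to one, each of these slabs contains at most $N/(2K)$ of the features. The most frequent decision is taken at least $N/K$ times, and it therefore has $V_v\succeq b^2N/(2K)\cdot I$. Also $\mathbb E\sum_v|S_v|^2\le\sigma^2N$, so $\sum_v|S_v|^2\le3\sigma^2N/\delta$ with probability at least $1-\delta/3$. The term of the most frequent decision is then $O(1)$. $\blacksquare$

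**Proof of Proposition 2.** Let $\Theta=[0,d^{-1/2}]^d$ and $\theta^*=0$, with fair noise $\pm\sigma$. For a width $w>0$, let $R=\lfloor1/(2w\sqrt d)\rfloor$, and define the tents
$$\Lambda_j(s)=\big(w-|s-(2j-1)w|\big)_+,\qquad j=1,\dots,R.$$
The features contain an index $i$ that is uniform on $\{1,\dots,d\}$.

In case (a), they also contain an independent index $j$ that is uniform on $\{1,\dots,R\}$. Set
$$g_\theta=\tfrac12+\Lambda_j(\theta_i),\qquad w^3=\frac{\sigma^2\sqrt d\,\log N}{3N},\qquad\bar n=\frac N{dR}.$$
A tent centered at $s_0$ equals $\frac12|s-s_0+w|+\frac12|s-s_0-w|-|s-s_0|$. Changing the last sign gives a $2$-Lipschitz control function, so Assumption 2 holds with $M=2$.

In case (b), the features instead contain independent fair signs $\varsigma_1,\dots,\varsigma_R$. Set
$$g_\theta=\tfrac12+\sum_j\varsigma_j\Lambda_j(\theta_i),\qquad w^2=\frac{\sigma^2d\log N}N,\qquad\bar n=\frac Nd.$$
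This class is $1$-Lipschitz.

In both cases, $\log R\sim\frac b2\log N$ and $w^2\bar n\sim2\sigma^2\log R$. Place each $\theta_i$ at the peak of a tent $j_i$. Then
$$N\big(\mathcal E(f^*)-\mathcal E(f_\theta)\big)=\sum_{i=1}^d\big(2\sigma wX_{ij_i}-w^2n_{ij_i}\big),$$
where, given the indices in the features, the $X_{ij}$ are independent sums of $n_{ij}$ fair signs. By Chernoff's bound, $n_{ij}=(1+o(1))\bar n$ uniformly, with probability tending to one.

We use the classical binomial tail estimate: a sum of $n$ fair signs exceeds $z\sqrt n$ with probability $e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $z=o(n^{1/6})$. By independence, with probability tending to one, $\max_jX_{ij}\ge(1-o(1))\sqrt{2\bar n\log R}$ for every $i$. Choosing each $j_i$ to attain this maximum makes each summand at least $(2-o(1))\sigma^2\log R$. Summing over $i$ proves the claim. $\blacksquare$
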